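# A CONDITIONAL $2^{d^{2-o(1)}}$ LOWER BOUND FOR LOADING TRIANGULAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

J. Šíma proved that loading Judd's triangular architecture is NP-complete. His reduction encodes about $d/2$ Boolean variables in a network of depth $d$, whereas exhaustive search takes time $2^{O(d^2)}$. We give a randomized reduction that encodes $\Theta(d^2)$ variables, subject to any number of short constraints. It applies to every set of two-input node functions containing {OR, NAND} or {AND, NOR}. Suppose that 3-SAT with $N$ clauses has no randomized $2^{O(N^{1-\delta})}$ time algorithm for any $\delta>0$. Then loading has no randomized $2^{O(d^{2-\delta})}$ time algorithm, so the power 2 is optimal. Under the same hypothesis, the bound holds for tasks with $O(d^2)$ items of which only a fraction $1/2+\varepsilon$ must be fitted, even by a network that is larger by a constant factor.

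## 1. The Relevance of the Exponent

J.S. Judd (1990) proposed the triangular architecture as a test case for the difficulty that depth adds to learning. J. Šíma (1994) showed that loading it is NP-complete for certain sets of symmetric node functions, and D. Windisch (2005) proved NP-completeness for pyramidal architectures. NP-completeness does not say how much of the network contributes to the difficulty. In Šíma's reduction all the choices that matter are made in the first layer, and his instances can be solved in time $2^{O(d)}$. The whole network has $d(d+1)/2$ nodes. We know of no earlier result that closes this gap.

We show that the difficulty can be proportional to the number of nodes. Satisfiability of a system of short constraints in $n$ variables reduces, in randomized polynomial time, to loading a triangle of depth $O(\sqrt n)$. The depth does not depend on the number of constraints. If the system is unsatisfiable, then with high probability the task defeats any prescribed family of $2^{O(d^2)}$ functions. Hence the result holds also for the linearly separable node functions and for all Boolean ones. It also bears on the objection of E.B. Baum (1991) that the network is ours to choose: it does not help to prescribe another architecture with $O(d^2)$ nodes of bounded fan-in.

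The reduction is unconditional, but a time bound needs a hypothesis. We avoid the exponential time hypothesis, since $2^{o(n)}$ time algorithms for $k$-SAT, for each fixed $k$, were announced in 2026 (see Chukhin 2026). We use a randomized form of the weaker hypothesis SH (MIT Hardness Group, et al. 2026). Under it, Šíma's reduction excludes time $2^{O(d^{1-\delta})}$ and ours excludes time $2^{O(d^{2-\delta})}$. We do not exclude time $2^{o(d^2)}$, but we show what such an algorithm would imply.

The closest work in method is that of S. Hirahara (2022), who proved the NP-hardness of learning programs. We take from him the idea of splitting each response into shares and hiding the shares under random keys, so that a short hypothesis must choose which keys to remember. His reduction passes through a probabilistically checkable proof and has polynomial overhead. We can afford only a constant number of nodes per original variable. Our keys therefore have logarithmic length, and each may be used only a few times in an item. The main work is to construct tests that meet these limits and still reject a network that remembers several conflicting assignments.

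Other ingredients are also borrowed. Storing whole neighborhoods in an expander comes from I. Dinur (2007), and our choice of their radius imitates the counting argument of Morse and Hedlund (1938). Lists of conflicting values are studied by Barto and Kozik (2022). Selecting a polynomial by its value at a random point is due to Sudan, et al. (2001), and propagating such advice along paths appears in Dikstein, et al. (2026). The analysis of the keys follows Göös, et al. (2016).

## 2. The Loading Problem and the Hardness Hypothesis

The **triangular architecture** of depth $d$ has $d+1$ inputs, which form layer 0. Layer $j$ has $d+1-j$ nodes, and its node $i$ reads nodes $i$ and $i+1$ of layer $j-1$. A **configuration** assigns to every node a function from the **node function set** $\mathcal F$. A **task** $T$ is a set of items $(\sigma,\rho)$ with a stimulus $\sigma\in\{0,1\}^{d+1}$ and a response $\rho\in\{0,1\}$. It is **performable** if some configuration maps every stimulus to its response. The problem **LTA** is to decide this, given $(d,T)$.

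We call a set $\mathcal F$ of two-input Boolean functions **admissible** if it contains {OR, NAND} or {AND, NOR}. This includes all the sets treated by Šíma. Complementing all values in a network exchanges the two pairs, so we construct configurations only over {OR, NAND}. For every $\mathcal F$ there are at most $16^{d(d+1)/2}\le 2^{4d^2}$ configurations. Hence LTA is solvable in time $2^{O(d^2)}$.

A **formula** is built from literals by two-input AND and OR gates. A **system** $\Psi$ consists of $k$ formulas, called **constraints**, in $n$ Boolean variables, each with at most $n^\beta$ leaves. Here $\beta>0$ is a small absolute constant fixed in Section 5. For large $n$, every 3-CNF is a system.

The following hypothesis is used only in Corollaries 1 and 3.

**Randomized SH.** For no $\delta>0$ does a bounded-error randomized algorithm decide the satisfiability of 3-CNFs with $N$ clauses in time $2^{O(N^{1-\delta})}$.

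Logarithms are binary. We assume throughout that $n$ is large, and $o(1)$ refers to $n\to\infty$, uniformly in $k$.

## 3. The Simulation of a Memory by Triangular Architectures

We first show that a triangle can store a number of bits proportional to its area, and can read many of them at once.

**Lemma 1**

There is an absolute constant $c_0$ with the following property. Consider a circuit with at most $s$ inputs and two-input gates altogether. Suppose that $n_0$ of its inputs are read from $n_0$ tables, one from each, at given addresses. Let each table have at most $s^2/n_0$ one-bit entries, and let $n_0(2\lceil\log s\rceil+2)\le s$. Then, whatever the tables contain, some {OR, NAND} configuration of depth $d=c_0s$ computes the output of the circuit.

The stimulus holds the addresses and the remaining inputs at fixed positions, and 1 elsewhere. These positions are computable in polynomial time and do not depend on the contents of the tables.

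*Proof:*

I) *A mesh.* Consider a $3s\times3s$ mesh of cells with a fixed finite set of states. The state of a cell is a function, chosen separately for each cell, of the states of its western and southern neighbors. The input bits form row 0.

Arrange each table in $s$ rows and $\lceil s/n_0\rceil$ columns. Give it a vertical strip that consists, from west to east, of $2\lceil\log s\rceil$ address columns, its data columns and one output column. The address columns carry a row address and a column address northwards. In row $i\le s$, a bit moving east checks whether the row address is $i$. If so, the data cells of this row send their entries north. In row $s+j$, a bit moving east checks whether the column address is $j$. If so, the value in data column $j$ is carried to the output column. All the strips together occupy at most $2s$ columns and $2s$ rows.

Give one further column to each remaining input, and then to each gate in topological order. Give each gate also one further row, along which its operands move east to its column. Finally, carry the result to the north-eastern corner.

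II) *A line of processors.* Let processor $i$ compute the cell in column $i$ and row $j$ at time $i+j$. It needs only its own previous state and that of its left neighbor. Thus $3s$ processors finish in $6s$ steps.

III) *A line of one-bit registers.* In a **round**, either all registers look left or all look right. Each one keeps its bit, copies its neighbor's bit, or takes the NAND of the two.

Consider a list of bits held in a segment with enough spare registers. Entries can be moved through spare registers by copying. So we can duplicate an entry, delete an entry, or replace two adjacent entries by their NAND. With $e=\mathrm{NAND}(x,y)$, the sequence
$$(x,y)\to(x,x,y,y)\to(x,e,e,y)\to(\mathrm{NAND}(x,e),\mathrm{NAND}(e,y))\to(x\oplus y)$$
computes parity. Its first three steps, with $\oplus$ in place of NAND, exchange $x$ and $y$ (cf. McColl 1981). Hence any function of a bounded list can be computed in bounded space and a bounded number of rounds.

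Give each processor a segment of constant length. Compute the new states first for the even processors and then for the odd ones, each time within disjoint pairs of segments, and then discard the old states. One step takes $O(1)$ rounds. For an absolute constant $c_1$, the result is therefore in a designated register after exactly $c_1s$ rounds, and all the registers used lie within distance $c_1s$ of it.

A round amounts to two layers of nodes computing NAND or a projection. The nodes between the registers compute the new bits, and the next layer copies them into place. The nodes on which the result depends form a triangle of depth $2c_1s$.

IV) *OR and NAND.* Insert 111 between consecutive inputs. A node with inputs $x,y$ is replaced by the following four layers. Position 4 is position 0 of the next such block.

| layer | 0 | 1 | 2 | 3 | 4 | functions at positions 0–3 |
|---|---|---|---|---|---|---|
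| 0 | $x$ | 1 | 1 | 1 | $y$ | |
| 1 | $\bar x$ | 1 | 1 | $\bar y$ | $\bar y$ | NAND, OR, OR, NAND |
| 2 | $x$ | 1 | $y$ | $\bar y$ | $y$ | NAND, OR, NAND, OR |
| 3 | $x'$ | $y'$ | 1 | 1 | | $g_1$, $g_2$, OR, OR |
| 4 | $g_3(x',y')$ | 1 | 1 | 1 | | $g_3$, OR, OR, OR |

The choice of $g_1,g_2$ gives any $x'\in\{\bar x,1\}$ and $y'\in\{\bar y,1\}$. We obtain $\mathrm{OR}(\bar x,\bar y)=\mathrm{NAND}(x,y)$, the projections $\mathrm{NAND}(\bar x,1)=x$ and $\mathrm{NAND}(1,\bar y)=y$, and the constant 1. Thus $c_0=8c_1$ suffices. □

## 4. The Construction of Linear Tests

A **linear test** is a system of affine equations over $GF(2)$. Some unknowns carry a **label**, and the others are **free**. A set $B$ of labels **passes** the test if there is a solution in which every unknown with a label outside $B$ is zero. This is a form of the monotone span programs of Karchmer and Wigderson (1993).

To **guard** a free unknown $y$ by a test $M'y'=w'$ with new unknowns $y'$, we add the equations $M'y'=y\,w'$. Then $y=0$ remains possible, and $y=1$ is possible exactly when $B$ passes the guard. The AND of several tests is obtained by requiring their guarded unknowns to be 1. Their OR is obtained by requiring these unknowns to have sum 1.

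**Parameters.** Let constants $\ell\ge1$ and $0<\varepsilon<1/10$ be given. Put
$$\eta=\min\{\varepsilon/1800,\ \beta/10\},\qquad \ell'=2\ell/\eta,\qquad R=\lceil2\ell'/\eta\rceil,\qquad C_1=\lceil\ell'^2/\eta\rceil,$$
and let $C_2=2^\nu$ be a power of two with $C_2\ge C_1^2/\eta$.

A fixed power of the graph of Gabber and Galil (1981) gives, on any square number of vertices, an explicit $\Delta$-regular multigraph whose normalized adjacency matrix $A$ has all eigenvalues but one in $[-1/2,1/2]$. Here $\Delta$ is an absolute constant. Fix an even integer $m\ge\Delta^{R+1}/\beta$.

Let $q$ be the least power of two such that $q_0=\lfloor\eta q/(4mC_1^2)\rfloor$ satisfies $q_0^m\log q\ge n$. Put
$$\mathbb F=GF(q),\qquad V=q^m,\qquad D=mq_0,\qquad \lambda=\lceil\log n\rceil .$$
By minimality $V\log q=\Theta(n)$. Consequently
$$V\le n\le\lambda V=O(n),\qquad 2D/(q-1)\le\eta/C_1^2 .$$

Identify the $n$ variables with distinct bits of the values of a function $I^m\to\mathbb F$, where $I\subseteq\mathbb F$ and $|I|=q_0$. By interpolation, every assignment is **encoded** by a polynomial $f:\mathbb F^m\to\mathbb F$ of total degree at most $D$.

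Place the above graph on the vertex set $\mathbb F^m$, and let $N_h(v)$ be the ball of radius $h$ about $v$. The labels are the pairs $(v,X)$, where $X:N_R(v)\to\mathbb F$ is called a **pattern**. A vertex has at most $q^{\Delta^{R+1}}\le n^\beta$ patterns, and in particular $q\le n^\beta$. A polynomial $f$ determines the set of $V$ labels
$$B_f=\{(v,\ f|_{N_R(v)}):v\in\mathbb F^m\}.$$

We want tests that $B_f$ passes when $f$ encodes a solution of $\Psi$, and that can reject every set of $\ell V$ labels when there is no solution.

Put $t=2\log V$ and $J=\lceil V^{9\eta}\rceil\le n^\beta$. Every entry of $A^t$ is within $V^{-2}$ of $1/V$.

**Lemma 2**

Every set $Q$ of at least $(1-\eta)V$ vertices contains a **core** of at least $(1-32\eta)V$ vertices with the following property. For any $o,v$ in the core, a uniformly chosen walk of length $t$ from $o$ to $v$ stays in $Q$ with probability at least $V^{-8\eta}/16$.

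*Proof:*

Let $A_Q$ be the principal submatrix of $A$ on $Q$. The Rayleigh quotient of the all-one vector shows that its largest eigenvalue $\mu$ is at least $1-2\eta$. By interlacing, the other eigenvalues lie in $[-1/2,1/2]$.

Let $\psi$ be a unit eigenvector for $\mu$, extended by zeros. Choose its sign so that its inner product $\alpha$ with $\mathbf 1/\sqrt V$ is nonnegative. From $\mu=\psi^TA\psi\le\alpha^2+(1-\alpha^2)/2$ we get $1-\alpha^2\le4\eta$. Hence $\|\psi-\mathbf 1/\sqrt V\|^2=2(1-\alpha)\le8\eta$.

Let the core consist of the vertices with $\psi(v)\ge1/(2\sqrt V)$. It omits at most $32\eta V$ vertices. For $o,v$ in the core,
$$A_Q^t(o,v)\ge\frac{\mu^t}{4V}-2^{-t}\ge\frac{V^{-8\eta}}{4V}-V^{-2}\ge\frac{V^{-8\eta}}{8V}.$$
Dividing by $A^t(o,v)\le2/V$ gives the claim. □

**Probes.** Let $z,p\in\mathbb F^m$, let $g:\mathbb F\to\{0,1\}^\nu$ be $GF(2)$-linear, and let $a\in\{0,1\}^\nu$ and $b\in\mathbb F$. A **probe** is a random test of the assertion "$g(f(z))=a$ and $f(p)=b$". Its random choices do not depend on $a$ or $b$. They are uniform and are as follows:

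- a root $o\in\mathbb F^m$ and a coloring of the patterns of $o$ with $C_1$ colors;
- for every vertex $v$, independently, $J$ walks of length $t$ from $o$ to $v$;
- elements $u_0\in\mathbb F\setminus\{0\}$ and $x\in\mathbb F^m$, which define the curve
$$\Gamma(u)=p+(u/u_0)(z-p)+u(u-u_0)x .$$

Thus $\Gamma(0)=p$, $\Gamma(u_0)=z$, and each other $\Gamma(u)$ is uniformly distributed. The probe **uses** the walks that end at the points $\Gamma(u)$, $u\notin\{0,u_0\}$. Let $U$ be the set of vertices on these walks.

The probe is the OR, over the colors $c$, of the following tests. There is an unknown $y_{v,X}$ with label $(v,X)$ for every $v\in U$ and every pattern $X$ of $v$. The free unknowns are the bits of the coefficients of a polynomial $P\in\mathbb F[u]$ of degree at most $2D$. For $Y\subseteq N_R(v)$, the **marginal** of $y_v$ on $Y$ assigns to each function $Y\to\mathbb F$ the sum modulo 2 of the $y_{v,X}$ over its extensions $X$. The equations, all affine over $GF(2)$, are:

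1. $\sum_Xy_{v,X}=1$ for $v\in U$, and $y_{o,X}=0$ unless $X$ has color $c$.
2. For $v,v'\in U$, the marginals of $y_v$ and $y_{v'}$ on $N_R(v)\cap N_R(v')$ are equal.
3. $\sum_Xy_{\Gamma(u),X}\,X(\Gamma(u))=P(u)$ for $u\notin\{0,u_0\}$.
4. $g(P(u_0))=a$ and $P(0)=b$.

Each label occurs on at most $C_1$ unknowns of a probe. If the assertion is true for $f$, then $B_f$ passes the probe with $P=f\circ\Gamma$.

**Lemma 3**

Let $|B|\le\ell V$. Choose $z,p,g$ uniformly and independently, and make the random choices of a probe. With probability at least $1-100\eta$, for every $a$ there is at most one $b$ such that $B$ passes the probe for $(a,b)$.

*Proof:*

Let $B_v=\{X:(v,X)\in B\}$. At most $\eta V/2$ vertices have $|B_v|>\ell'$. For any other vertex, the number of distinct restrictions of members of $B_v$ to $N_h(v)$ is nondecreasing in $h$ and at most $\ell'$. So it increases from $h$ to $h+1$ for at most $\ell'$ of the values $0\le h<R$.

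By averaging, there are a radius $h<R$ and a set $Q$ of at least $(1-\eta)V$ vertices such that every $v\in Q$ has $|B_v|\le\ell'$ and satisfies

$(*)$ members of $B_v$ that agree on $N_h(v)$ also agree on $N_{h+1}(v)$.

Take the core of $Q$ from Lemma 2. Except with probability $34\eta$, the following three events all occur:

- the root lies in the core;
- the coloring is injective on $B_o$;
- every core vertex has at least one of its $J$ walks inside $Q$.

Indeed, the successive failure probabilities are at most $32\eta$, $\ell'^2/C_1\le\eta$ and $V\exp(-V^\eta/16)\le\eta$. Fix such a root, coloring and walks, and select one walk inside $Q$ for each core vertex.

Consider a solution for color $c$ that is supported on $B$. By equation 1, $y_o$ is the indicator of the unique member of $B_o$ of color $c$. Let $o=v_0,\dots,v_t=v$ be a selected walk that the probe uses. Suppose that the marginal of $y_{v_i}$ on $N_h(v_i)$ is the indicator of a single function. By $(*)$, its marginal on $N_{h+1}(v_i)$ is the indicator of the unique extension of that function that occurs in $B_{v_i}$. Since $N_h(v_{i+1})\subseteq N_{h+1}(v_i)$, equation 2 shows that the marginal of $y_{v_{i+1}}$ on $N_h(v_{i+1})$ is the indicator of the restriction of this extension.

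By induction, $\sum_Xy_{v,X}X(v)$ equals a value $\pi_c(v)$ determined by $B$, $c$, the coloring and the selected walk. This defines $\pi_c$ on the whole core, independently of $z,p,g$ and the curve. If a required member or extension does not exist, there is no such solution, and we put $\pi_c(v)=0$.

Since $z$ is uniform, $\Gamma$ is a uniformly random curve of degree at most 2 with $\Gamma(0)=p$, and it is independent of $u_0$. By Markov's inequality, except with probability $64\eta$, at least half of the $u\ne0$ have $\Gamma(u)$ in the core. Fix such a curve.

Call a polynomial of degree at most $2D$ a **candidate** for $c$ if it equals $\pi_c(\Gamma(u))$ at all but at most one of these $u$. Each color has at most one candidate, because $(q-1)/2-2>2D$. The candidates do not depend on $u_0$ or $g$. By equation 3, the polynomial $P$ of any solution supported on $B$ is a candidate.

If $B$ passes for $(a,b)$ and $(a,b')$ with $b\ne b'$, then two distinct candidates satisfy $g(P(u_0))=g(P'(u_0))$. The probability of this is at most
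$$C_1^2\left(\frac{2D}{q-1}+\frac1{C_2}\right)\le2\eta .$$
The failure probabilities add up to $100\eta$. □

**The full test.** Given $z,g,a$, we build three further kinds of tests. Every occurrence of a subtest has its own unknowns and its own random choices.

I) The **value test** for $(p,b)$ is the AND of $2\lambda$ probes for $z,g,a,p,b$.

II) A literal asserts that a certain bit of $f(p)$ has a certain value. Its **line test** chooses a uniform direction $x\in\mathbb F^m$. For $u\ne0$ and $b\in\mathbb F$ it has an unknown $y_{u,b}$, guarded by a value test for $(p+ux,b)$. It also has a free polynomial $P$ of degree at most $D$. It requires
$$\sum_by_{u,b}=1,\qquad\sum_by_{u,b}\,b=P(u)\qquad(u\ne0),$$
and it requires the relevant bit of $P(0)$ to have the asserted value.

III) The **literal test** is the AND of $2\lambda$ line tests.

Let $r\ge C_2$ be a constant. The **full test** chooses $z$ and $g$ uniformly and draws $r$ constraints of $\Psi$ uniformly and independently. For each $a\in\{0,1\}^\nu$ it takes the conjunction of these constraints and replaces every leaf by its literal test. It is the OR of the resulting $C_2$ tests.

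The walks used by a probe have $O(n^{2\beta}\log n)$ positions, and the probe has $O(n^{3\beta}\log n)$ unknowns. A full test contains $O(n^{3\beta}\log^2n)$ probes. So its numbers of probes, walk positions and unknowns are all at most
$$L=\lceil n^{7\beta}\rceil .$$
It can be sampled in polynomial time, the walks by dynamic programming. We ignore the exponentially small error of making uniform choices with fair coins.

Finally, let $W$ be a power of two with $L^4\le W<2L^4$. Partition the vertices uniformly at random into $W$ **banks** of equal size. A full test is **clean** if the sets $U$ of its probes are disjoint and their union has at most one vertex in each bank.

**Lemma 4**

(a) If $f$ encodes a solution of $\Psi$, then $B_f$ passes every full test.

(b) Suppose that every assignment violates at least a fraction $\gamma>0$ of the constraints. With probability $1-o(1)$, the partition has the following property. For every $B$ with $|B|\le\ell V$, the probability that the full test is clean and $B$ fails it is at least
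$$\chi=(1-2\varepsilon)\max\{\gamma^{C_2},\ 1-C_2(1-\gamma)^r\}.$$

*Proof:*

For (a), take $a=g(f(z))$. Then $B_f$ passes every value test for $(p,f(p))$, and hence the tests of all true literals.

For (b), we first consider cleanness. A uniform walk between two independent uniform vertices takes each value with at most twice its probability under the stationary random walk. So each walk position of a probe lies in a given bank with probability at most $2/W$, whatever $z$ and $p$ are. Given their parameters, the probes are independent. Thus two different probes meet the same bank with probability at most $2L^2/W=o(1)$.

Let $\theta(z)$ be the probability that one probe, with uniform $p$, uses two distinct vertices of the same bank. Its mean over $z$ and the partition is at most $L^2/W\le L^{-2}$. By Markov's inequality, with probability $1-o(1)$ the partition satisfies $\theta(z)\le L^{-3/2}$ for all but a fraction $o(1)$ of the $z$. Fix such a partition. Each probe of the full test has a uniform point $p$. So for these $z$, any $g$ and any drawn constraints, the test is clean with probability $1-o(1)$.

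Now fix $B$. Call $p$ **ambiguous** for $(z,g)$ if the conclusion of Lemma 3 fails with probability greater than $1/3$ over the choices of the probe. By Markov's inequality applied twice, except with probability $1800\eta\le\varepsilon$ over $(z,g)$, at most one sixth of the points are ambiguous. Fix such a pair that also has $\theta(z)\le L^{-3/2}$.

For each $a$ and each unambiguous $p$, at most one $b$ has a probe that $B$ passes with probability greater than $2/3$. Call it $f_a(p)$, and put $f_a(p)=0$ if there is none. Then $B$ passes a value test for $(p,b)$ with $b\neq f_a(p)$ with probability at most $(2/3)^{2\lambda}\le1/n$.

Say that a direction $x$ **supports** a literal at $p$ if some $P$ of degree at most $D$ has the asserted bit in $P(0)$ and satisfies $P(u)=f_a(p+ux)$ whenever $u\ne0$ and $p+ux$ is unambiguous. With probability at least $2/3$, at least $(q-1)/2>D$ values of $u$ give unambiguous points. In that case $x$ cannot support both a literal and its negation. So at most one of the two is supported with probability greater than $2/3$. Consequently there is an assignment $\xi_a$ under which every false literal is supported with probability at most $2/3$.

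The $C_2$ assignments $\xi_a$ do not depend on the drawn constraints. The probability that each of them violates some drawn constraint is at least $1-C_2(1-\gamma)^r$. It is also at least $\gamma^{C_2}$, since $r\ge C_2$. Fix such constraints.

With probability $1-O(L/n)$, two further events occur. First, $B$ passes no value test with $p$ unambiguous and $b\ne f_a(p)$. Second, in each branch $a$, every test of a literal false under $\xi_a$ contains a direction that does not support it. Then $B$ fails all these literal tests. By monotonicity it fails every branch $a$, and so it fails the full test.

Altogether the required probability is at least $(1-\varepsilon-o(1))(1-o(1))$ times the maximum in the statement. □

## 5. The Intractability of Loading Below the Quadratic Exponent

We now turn tests into items. Given an integer $K\ge1$, apply Section 4 with $\ell=8Kc_0^2+1$, and put
$$s=\lceil\sqrt{2\lambda V}\,\rceil,\qquad d=c_0s=\Theta(\sqrt n),\qquad S=Kd^2+\lambda .$$
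Since $d^2\le4c_0^2\lambda V$, we have $2S/\lambda\le\ell V$. There is no circularity in these choices, because $c_0$ is absolute.

A **key table** assigns a key $\kappa_e\in\{0,1\}^\lambda$ to every label $e$. Given a partition and a key table, a **draw** samples a full test. If the test is not clean, the draw produces nothing. Otherwise we write the test as $My=w$ with exactly $L$ unknowns and $L+1$ equations, deleting dependent equations and padding as needed. We choose a uniform $x\in\{0,1\}^{L+1}$ and uniform **seeds** $\zeta_1,\dots,\zeta_L\in\{0,1\}^\lambda$. The **shares** are
$$\sigma_j=\begin{cases}(x^TM)_j+\langle\zeta_j,\kappa_{e}\rangle&\text{if unknown }j\text{ has label }e,\\ (x^TM)_j&\text{if unknown }j\text{ is free.}\end{cases}$$
The draw produces an item with response $x^Tw$. Its stimulus contains:

- $M$, $w$, the seeds and the shares;
- for each unknown, whether it is free, and otherwise the pattern of its label and the bank of its vertex;
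- for each bank, the address within it of the vertex that the test uses, or 0 if there is none.

Suppose that $f$ encodes a solution of $\Psi$. For each vertex $v$, store the pattern $f|_{N_R(v)}$ and the key of this label in a word of $2\lambda$ bits. The banks then form $n_0=2\lambda W$ one-bit tables, each with $V/W\le s^2/n_0$ entries.

A circuit can now compute the response. It receives one word from each bank and compares patterns to find the unknowns that are free or have labels in $B_f$. For these it recovers $(x^TM)_j$. By Gaussian elimination it finds a solution of $My=w$ supported on them, which exists by Lemma 4(a). It outputs $\sum_j(x^TM)_jy_j=x^Tw$.

The size of this circuit is at most a fixed power of $L$, with an absolute exponent. We fix $\beta$ so small that this size and $n_0(2\lceil\log s\rceil+2)$ are at most $\sqrt n\le s$, and that $L\le n^{1/4}$. We lay out the stimulus as in Lemma 1, repeating the address of a bank for each of its tables. Then **one {OR, NAND} configuration of depth $d$ performs every item that can be drawn.**

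**Lemma 5**

Assume the hypothesis of Lemma 4(b), and fix a partition with the property stated there. Fix any function $\varphi:\{0,1\}^{d+1}\to\{0,1\}$. For all but a fraction $2^{-S}$ of the key tables, a draw produces an item on which $\varphi$ errs with probability at least $(1/2-\varepsilon)\chi$.

*Proof:*

Suppose that the exceptional tables form a fraction greater than $2^{-S}$, and let $\kappa$ be uniform among them. Take a maximal set $B$ of labels such that some value of $(\kappa_e)_{e\in B}$ has probability at least $2^{-\lambda|B|/2}$. Such a set exists, since the empty set qualifies. That probability is at most $2^{S-\lambda|B|}$, so $|B|\le2S/\lambda\le\ell V$.

Condition on this value. By maximality, for every nonempty set $E$ of labels disjoint from $B$, each value of $(\kappa_e)_{e\in E}$ now has probability less than $2^{-\lambda|E|/2}$.

Fix a clean test that $B$ fails. Let $Z$ be the set of unknowns $j$ that have a label $e(j)\notin B$. For a nonempty $Y\subseteq Z$ whose set of labels is $E$,
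$$\mathbf E_\zeta\Big(\mathbf E_\kappa(-1)^{\sum_{j\in Y}\langle\zeta_j,\kappa_{e(j)}\rangle}\Big)^2=\Pr[\kappa_e=\kappa'_e\text{ for all }e\in E]\le2^{-\lambda|E|/2},$$
where $\kappa'$ is an independent copy of $\kappa$.

In a clean test each label occurs at most $C_1$ times. Hence at most $2^{C_1|E|}$ sets $Y$ have the same $E$, and the sum of these quantities over all $Y$ is at most
$$(1+2^{C_1-\lambda/2})^L-1=o(1).$$
By Parseval's identity and the Cauchy–Schwarz inequality, the seeds together with the bits $\langle\zeta_j,\kappa_{e(j)}\rangle$, $j\in Z$, are within statistical distance $o(1)$ of uniform.

If they were exactly uniform, the stimulus would reveal nothing about $x$ beyond the bits $(x^TM)_j$, $j\notin Z$. Since $B$ fails the test, $w$ is not in the span of the corresponding columns of $M$. So $x^Tw$ would be uniform given the stimulus. Therefore $\varphi$ errs with probability at least $1/2-o(1)$, uniformly over such tests.

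By Lemma 4(b), the probability of an error, averaged over the conditioned exceptional tables, is at least $(1/2-o(1))\chi$. This contradicts their definition. □

**Theorem**

Fix an integer $K\ge1$ and constants $\varepsilon,\gamma>0$. There are two randomized polynomial time reductions, each of which maps a system $\Psi$ with $n$ variables and $k$ constraints to an instance $(d,T)$ with $d=\Theta(\sqrt n)$. If $\Psi$ is satisfiable, then $(d,T)$ is always performable over {OR, NAND}. Moreover, for any families $\mathcal H_d$ of at most $2^{Kd^2}$ Boolean functions of $d+1$ bits, fixed in advance:

(a) The first reduction has $|T|=O(d^2k^{O(1)})$. If $\Psi$ is unsatisfiable, then with probability $1-o(1)$ no member of $\mathcal H_d$ performs $T$.

(b) The second reduction has $|T|=O(d^2)$. If every assignment violates at least $\gamma k$ constraints, then with probability $1-o(1)$ no member of $\mathcal H_d$ agrees with more than $(1/2+\varepsilon)|T|$ items.

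The implied constants depend only on $K,\varepsilon,\gamma$.

*Proof:*

Both reductions choose a uniform partition and a uniform key table, make $\tau$ independent draws, and collect the resulting items in $T$. The satisfiable case was proved before Lemma 5. In the other cases, with probability $1-o(1)$ the conclusion of Lemma 5 holds for all $\varphi\in\mathcal H_d$ at once, because $2^{Kd^2-S}\le1/n$.

(a) Use the construction with $\varepsilon=1/20$ and $r=C_2$. Every assignment violates at least a fraction $1/k$ of the constraints. So each draw refutes a given $\varphi$ with probability at least $k^{-C_2}/3$. Take $\tau=3(K+1)d^2k^{C_2}$. The probability that some $\varphi\in\mathcal H_d$ survives is at most $2^{Kd^2}e^{-(K+1)d^2}=o(1)$.

(b) We may assume $\varepsilon<1/10$. Choose $r\ge C_2$ with $C_2(1-\gamma)^r\le\varepsilon$. Then $\chi\ge1-3\varepsilon$, and each draw refutes a given $\varphi$ with probability at least $1/2-3\varepsilon$. Take $\tau=\lceil(K+1)d^2/\varepsilon^2\rceil$. By Hoeffding's inequality and the union bound, with probability $1-o(1)$ every $\varphi\in\mathcal H_d$ is refuted by at least $(1/2-4\varepsilon)\tau$ draws.

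Some two draws have the same seeds with probability at most $\tau^22^{-L\lambda}=o(1)$, so we may assume that the items are distinct. Since $|T|\le\tau$, every $\varphi\in\mathcal H_d$ agrees with at most $(1/2+4\varepsilon)|T|$ items. It remains to replace $\varepsilon$ by $\varepsilon/4$. □

The order $d^2$ of the number of items is necessary for a statement about arbitrary families. A random family of $2^\tau\tau(d+2)$ functions misses a given noncontradictory task of at most $\tau$ items with probability at most $e^{-\tau(d+2)}$, and there are at most $2^{\tau(d+2)}$ such nonempty tasks. So for large $d$, one family of $2^{d^2}$ functions performs all noncontradictory tasks with at most $d^2/2$ items.

**Corollary 1**

Assume randomized SH. Let $\mathcal F$ be admissible and let $0<\delta<1$. No randomized algorithm decides LTA over $\mathcal F$ in time $2^{O(d^{2-\delta})}$, even for tasks with $O(d^2)$ items.

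Further, fix $K$, $\varepsilon>0$ and any representation of Boolean functions by strings of $Kd^2$ bits that can be evaluated in polynomial time. No randomized algorithm with this running time, given a performable task with $O_{K,\varepsilon}(d^2)$ items, finds with probability at least $2/3$ a represented function that agrees with more than a fraction $1/2+\varepsilon$ of them.

*Proof:*

We use the following theorem (Dinur 2007, building on Ben-Sasson and Sudan 2008). There are a constant $\gamma>0$ and a polynomial time map from 3-CNFs with $N$ clauses to 3-CNFs of size $N(\log N)^{O(1)}$ that preserves satisfiability and sends unsatisfiable formulas to formulas in which every assignment violates at least a fraction $\gamma$ of the clauses.

Apply this map, and then part (b) of the theorem. If $\mathcal F$ does not contain {OR, NAND}, complement all stimuli and responses. We obtain $d^2\le N(\log N)^{O(1)}$, so $d^{2-\delta}=O(N^{1-\delta/3})$.

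For the first claim take $K=4$, and let $\mathcal H_d$ consist of the functions computed by all configurations. For the second claim let $\mathcal H_d$ consist of the represented functions, run the algorithm for its allotted time, and count the agreements of its output. In both cases we decide 3-SAT in randomized time $2^{O(N^{1-\delta/3})}$. □

The next consequence needs no hypothesis. It uses the fact that the reduction loses only a constant factor in the number of variables.

**Corollary 2**

Suppose that LTA over some admissible set has a randomized $2^{o(d^2)}$ time algorithm. Then satisfiability is decidable in randomized time $2^{o(n)}$ for systems with $n$ variables and polynomially many constraints, and for formulas with $n$ variables and $n^{1+\beta}$ leaves.

*Proof:*

The first claim follows from part (a) of the theorem with $K=4$. For the second, repeatedly cut off a subformula with between $n^\beta/8$ and $n^\beta/4$ leaves. Replace it by a new variable, and add the constraint that the variable equals the subformula. After $O(n)$ cuts the remaining formula is itself a constraint. The resulting system has $O(n)$ variables and is satisfiable exactly when the formula is. □

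Finally, we locate the depth at which Judd's wide, shallow networks stop being tractable. The **strip** with $w$ outputs and depth $d$ is wired like the triangle, but its layer $j$ has $w+d-j$ nodes. Its responses have $w$ bits.

**Corollary 3**

Let $\mathcal F$ be admissible, let $0<c\le1$ be rational, and consider strips of depth $\lceil(\log w)^c\rceil$. For $c\le1/2$ they can be loaded in polynomial time. For $c>1/2$ they cannot be loaded in randomized polynomial time, assuming randomized SH.

*Proof:*

The first claim is Judd's dynamic programming argument. Each output depends on a triangle of $O(\log w)$ nodes, which has $w^{O(1)}$ configurations. The triangles that contain a given node are consecutive. So it suffices to find correct configurations of the triangles that agree on consecutive overlaps.

For the second claim, take $(d,T)$ from the proof of Corollary 1. By complementation we may work over {OR, NAND}. Choose $w=2^{O(d^{1/c})}$ with $\lceil(\log w)^c\rceil=d$, and append $w-1$ ones to every stimulus and every response.

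If the original formula is satisfiable, extend the network of Lemma 1 to the right by blocks of step IV that compute the constant 1. This performs the extended task. Conversely, any configuration that performs the extended task performs $T$ in its leftmost triangle. A polynomial time algorithm would therefore decide these instances in time $2^{O(d^{1/c})}$. Since $1/c<2$, this contradicts randomized SH as in Corollary 1. □
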